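# Estimating the Kernel Fisher Discriminant Ratio: Exact Minimax Risk and Root-n Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the normalized kernel Fisher discriminant ratio of two distributions can be estimated from $n$ observations. Under a fourth moment condition, the minimax risk at regularization $\gamma$ is $\frac12\exp\{-(2+o(1))\sqrt{n\gamma\log n}+o(1)\}$ below the threshold $\gamma=\log n/(16n)$, and is of order $n^{-1/2}$ above it. For the unregularized ratio, which is a chi-square divergence, we find the minimax exponent under every polynomial source condition and eigenvalue decay, with no moment condition. Under a mild source condition, a stochastic gradient estimator of this divergence has a normal limit that does not depend on the kernel.

## 1 Introduction

Once two samples have been found to differ, one usually wants to know by how much. Consider independent samples of sizes $n_1$ and $n_2$ from distributions $\mathbb P_1$ and $\mathbb P_2$ on a space $\mathcal X$, and put $n=n_1+n_2$. Harchaoui, Bach and Moulines (2008) compare them through the kernel Fisher discriminant ratio, a Mahalanobis distance between mean elements with regularization parameter $\gamma$. As $\gamma\to0$, the population ratio tends to a kernel-independent function of a chi-square divergence. Their guarantees for the empirical ratio require $\gamma\gg n^{-1/2}$. We ask how far towards $\gamma=0$ any procedure can go, and how accurately the limit can be recovered.

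For discrete distributions, such questions are well understood at the level of rates. Entropy, support size and divergences can be estimated with an effective sample size $n\log n$ (Valiant and Valiant, 2011; Wu and Yang, 2019; Han et al., 2020). Polyanskiy and Wu (2019) use complex analysis to locate the transition to parametric rates in species problems. These methods work on the counts of the symbols, which have no analogue when the eigenvectors of the covariance operator are unknown. Kong and Valiant (2018) estimate explained variance under an unknown covariance matrix, for linear models whose features are linear images of independent coordinates. Aronow and Lopatto (2026) study variance estimation with rough designs in fixed dimension.

In the kernel literature, the maximum mean discrepancy has minimax estimation rate $n^{-1/2}$ (see Cribeiro-Ramallo et al., 2026). Covariance-normalized statistics have mainly been studied as tests, notably by Hagrass et al. (2024), for $\gamma$ of order at least $\log n/n$. Kernel estimators of divergences were developed by Nguyen et al. (2010). The recent bounds of Ribero et al. (2026) cover general $f$-divergences. They require the density ratio to lie in the kernel space and are at best of order $n^{-1/6}$.

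We obtain the minimax risk for the regularized ratio with its exact constants. The ratio can be estimated consistently if and only if $\gamma\gg1/(n\log n)$, and the rate $n^{-1/2}$ sets in at $\gamma=\log n/(16n)$. We also find the minimax exponent for the divergence. The main tool is a variance inequality for stochastic gradient descent with a complex step size, which plays the role of the Poisson generating function in the discrete theory.

Sections 2 and 3 define the ratio and the estimators. Section 4 states the results, which are discussed in Section 5. The proofs follow the conclusion.

## 2 Discriminant ratios in reproducing kernel Hilbert spaces

### 2.1 Reproducing kernels

Let $k$ be a measurable kernel with separable reproducing kernel Hilbert space (RKHS) $\mathcal H$, and write $\Phi(x)=k(x,\cdot)$. We use the following assumptions.

- **(A1)** $k(x,x)\le1$ for all $x$.
- **(A2)** $\mathcal H$ is dense in $L^2(\mathbb P)$ for every probability $\mathbb P$.
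- **(A3)** The identity matrix of every size is a limit of Gram matrices of $k$.
- **(A4)** The same holds for $tI+(1-t)\mathbf 1\mathbf 1^T$, for every $t\in(0,1]$.

The last two are used only for lower bounds. The Gaussian, Laplace and Matérn kernels on $\mathbb R^d$ satisfy (A1)–(A3). The Gaussian kernel on an infinite-dimensional separable Hilbert space satisfies all four.

### 2.2 The ratio and its limit

Put $\rho_c=n_c/n$ and assume $\rho_1,\rho_2\ge\rho$ for a fixed $\rho>0$. Give the first sample the label $Y=-\sqrt{\rho_2/\rho_1}$ and the second the label $Y=\sqrt{\rho_1/\rho_2}$. Let $\mathbb Q$ be the law of $Z=(X,Y)$ when class $c$ has probability $\rho_c$. Then $\mathbb EY=0$, $\mathbb EY^2=1$, and $X$ has law $\mathbb P=\rho_1\mathbb P_1+\rho_2\mathbb P_2$. We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb Q)$.

Let $\mu_1,\mu_2$ be the mean elements, $\Sigma$ the covariance operator of $\mathbb P$, and $\Sigma_W$ the within-class covariance operator. With $w=\mathbb E[Y\Phi(X)]=\sqrt{\rho_1\rho_2}(\mu_2-\mu_1)$, we have $\Sigma=\Sigma_W+w\otimes w$. The Fisher ratio is $F_\gamma=\langle w,(\Sigma_W+\gamma I)^{-1}w\rangle$. We estimate it on the scale $[0,1]$:
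$$D_\gamma=\frac{F_\gamma}{1+F_\gamma}=\langle w,(\Sigma+\gamma I)^{-1}w\rangle=1-\min_{f\in\mathcal H,\,b\in\mathbb R}\big\{\|Y-f-b\|_2^2+\gamma\|f\|_{\mathcal H}^2\big\}.\tag{1}$$
The minimum is attained at $f_\gamma=(\Sigma+\gamma I)^{-1}w$ and $b_\gamma=-\mathbb Ef_\gamma(X)$.

Let $u(X)=\mathbb E[Y|X]$, and let $p_1,p_2$ be densities of $\mathbb P_1,\mathbb P_2$ with respect to a common measure. Under (A2), as $\gamma\to0$, $D_\gamma$ increases to
$$D_0=\|u\|_2^2=\rho_1\rho_2\int\frac{(p_1-p_2)^2}{\rho_1p_1+\rho_2p_2}.\tag{2}$$

### 2.3 Classes of distributions

Call $h:[0,1]\to\mathbb R$ *admissible* if it is $n^2$-Lipschitz and $|h(\lambda)|\le(\lambda+1/n)^{-1}$. The ridge filters $(\lambda+\gamma)^{-1}$ with $\gamma\ge1/n$ are examples. The discriminant function $h(\Sigma)w$ then has variance at most one. For the regularized ratio we assume:

- **(B)** $\|h(\Sigma)w\|_4^4\le\kappa$ for every admissible $h$.

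No decay of the eigenvalues is required. Condition (B) holds, for example, if $\mathbb Ef^4\le\kappa(\operatorname{Var}f)^2$ on the span of $w,\Sigma w,\Sigma^2w,\dots$.

For the divergence we drop (B) and use source and decay conditions, with $a\in(0,1]$, $\beta\ge1$ and $R\ge1$:

- **(C)** $\langle w,\Sigma^{-1-a}w\rangle\le R$, and $\lambda_p(\Sigma)\le Rp^{-\beta}$ for all $p\ge1$.

The first part has the form used by Harchaoui et al. (2008) for local alternatives. For $\beta=1$, the second part follows from (A1).

## 3 Estimators

### 3.1 Triangular statistics

Fix $\epsilon\in(0,1/2]$ and let $m=(1-\epsilon)n$. Draw $N\sim\mathrm{Poisson}(m)$, then $N$ independent classes with probabilities $\rho_1,\rho_2$. For each, draw an observation without replacement from the corresponding sample. If a sample runs out, use the empty sequence. Outside this event of exponentially small probability, the sequence coincides with an i.i.d. sequence $Z_1,\dots,Z_N$ of law $\mathbb Q$.

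To account for the intercept in (1), we use the kernel $\tilde k=(k+\epsilon)/(1+\epsilon)$, with RKHS $\tilde{\mathcal H}$ and feature map $\tilde\Phi$. Let $\mathbf y=(Y_i)_{i\le N}$, and let $\mathbf L$ be the strictly lower triangular part of the Gram matrix of $\tilde k$. Define
$$G(z)=m^{-1}\mathbf y^T(I+z\mathbf L)^{-1}\mathbf y,\qquad H(t)=m^{-1}\mathbf y^Te^{-t\mathbf L}\mathbf y.$$
Both are polynomials, and
$$G(z)=\int_0^\infty z^{-1}e^{-t/z}H(t)\,dt\qquad(\operatorname{Re}z>0).\tag{3}$$
They are generating functions for the statistics $\mathbf y^T\mathbf L^j\mathbf y$ of Kong and Valiant (2018). Related U-statistics appear in Robins et al. (2008).

Put $g=m\gamma/(1+\epsilon)$ and $T=\log n/(1+3\epsilon)$. Let $\iota_T:\mathbb R\to[0,1]$ be a smooth cutoff, equal to one on $[0,T]$ and supported in $[-1,T+1]$, with derivatives bounded uniformly in $T$. For $z\le1$ let $G_T(z)=G(z)$. For $z>1$ let $G_T(z)$ be the integral (3) with $\iota_TH$ in place of $H$. Our estimator of $D_\gamma$ is the projection onto $[0,1]$ of
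$$1-\int_0^\infty g^2ze^{-gz}\,G_T(z)\,dz.\tag{4}$$

### 3.2 Computation

The integral in (4) is a deterministic linear combination of the $\mathbf y^T\mathbf L^j\mathbf y$, which cost $O(n^3)$ operations in all. Solving the triangular system in $G(z)$ amounts to one pass of stochastic gradient descent with step $z$:
$$f_0=0,\qquad r_i=Y-f_i,\qquad f_i=f_{i-1}+z\,r_{i-1}(Z_i)\tilde\Phi(X_i).$$
Indeed, $mG(z)=\sum_{i\le N}Y_ir_{i-1}(Z_i)$. To estimate $D_0$ we use the correlation between the labels and their online predictions,
$$\hat D^{\rm on}(z)=m^{-1}\sum_{i\le N}Y_if_{i-1}(X_i),\qquad\text{with }\epsilon=1/2.$$
This costs $O(n^2)$ operations. Finally, $\hat D^{\rm pl}_\gamma$ denotes the plug-in statistic, that is, (1) evaluated at the empirical measure $\mathbb Q_n$ of all $n$ observations.

## 4 Main results

### 4.1 Minimax risk for the regularized ratio

Let $\mathcal R_n(\gamma)=\inf_{\hat D}\sup\mathbb E|\hat D-D_\gamma|$, where the supremum is over all pairs $(\mathbb P_1,\mathbb P_2)$ satisfying (B).

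**Theorem 1.** *Assume (A1) and (A3), fix $\kappa\ge1/\rho$, and let $0<\gamma_n\le n^{-1/2}$.*

*(i) If $\limsup n\gamma_n/\log n<1/16$, then*
$$\mathcal R_n(\gamma_n)=\tfrac12\exp\Big\{-(2+o(1))\sqrt{n\gamma_n\log n}+o(1)\Big\}.$$

*(ii) If $\liminf n\gamma_n/\log n>1/16$, then $\mathcal R_n(\gamma_n)\asymp n^{-1/2}$.*

*The upper bounds use only (A1).*

In particular, for fixed $\xi,c>0$,
$$\mathcal R_n\Big(\frac{\xi}{n\log n}\Big)\to\tfrac12e^{-2\sqrt\xi},\qquad\mathcal R_n\Big(\frac{c\log n}{n}\Big)=n^{-\min(2\sqrt c,\,1/2)+o(1)}.$$
The case $c=1/16$ follows from the bounds in the proof. The estimator (4) attains the stated bounds, as $\epsilon\to0$, when $n\gamma_n\log n\to\infty$. When $n\gamma_n\log n$ stays bounded, the constant $1/2$ requires a different weighting of $H$, given in Section 8.

### 4.2 Minimax rates for the divergence

Let $\mathcal R_n^0=\inf_{\hat D}\sup\mathbb E|\hat D-D_0|$, where the supremum is over all pairs satisfying (C). Put
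$$\theta=\max\Big\{a,\ \frac{a\beta}{a\beta+1}\Big\}.$$

**Theorem 2.** *Assume (A1), (A2) and (A4). There are constants $c,C>0$ such that, for large $n$,*
$$c\,\big\{(n\log n)^{-\theta}+n^{-1/2}\big\}\le\mathcal R_n^0\le C\,\big\{n^{-\theta}+n^{-1/2}\big\}.$$
*Thus $D_0$ can be estimated at rate $n^{-1/2}$ if and only if $a\ge\min(1/2,1/\beta)$.*

*If $\beta(1-a)\le1$, the upper bound is attained by $\hat D^{\rm on}(1)$, and (A3) can replace (A4). Otherwise it is attained by $\hat D^{\rm pl}_\gamma$ with $\gamma=n^{-\beta/(a\beta+1)}$. The upper bounds use only (A1) and (A2).*

### 4.3 Limiting distribution against fixed alternatives

Let $\bar D$ be the expectation of $\hat D^{\rm on}(1/\log n)$ over the random draws of Section 3.1, the data being held fixed. Put $\psi(x,y)=2yu(x)-u(x)^2$.

**Theorem 3.** *Assume (A1) and (A2). Uniformly over pairs satisfying (C) with $a>1/2$ and $\beta=1$,*
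$$\mathbb E|\bar D-\mathbb Q_n\psi|=o(n^{-1/2}).$$
*Consequently, for a fixed such pair and fixed proportions,*
$$\sqrt n(\bar D-D_0)\xrightarrow{\ \mathcal D\ }\mathcal N\big(0,\ \rho_1\operatorname{Var}_{\mathbb P_1}\psi+\rho_2\operatorname{Var}_{\mathbb P_2}\psi\big).$$

The limit does not involve the kernel. The function $u$ need not belong to $\mathcal H$ up to a constant, which would correspond to $a=1$.

## 5 Discussion

### 5.1 Comparison with the plug-in statistic

Let $\mathbb P_1=\mathbb P_2$ be spread over a very large number of nearly orthogonal points. Then $D_\gamma=0$, while $\hat D_\gamma^{\rm pl}$ is close to $1/(1+n\gamma)$. The plug-in statistic can therefore have risk $O(n^{-1/2})$ only if $\gamma\gtrsim n^{-1/2}$. At $\gamma=\log n/n$ its worst-case error is at least of order $1/\log n$, whereas that of (4) is $O(n^{-1/2})$.

### 5.2 The moment condition

Theorem 1 fails for general bounded kernels without a condition such as (B). Take $k(x,x')=xx'$ on $[-1,1]$, $\rho_1=\rho_2$ and $X=Y\sqrt\gamma$, so that $D_\gamma=1/2$. Moving mass $\gamma$ of each class symmetrically to $\pm1$ changes $D_\gamma$ to $1/3+o(1)$. When $n\gamma\to0$, this mass is not observed.

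### 5.3 Links with supervised classification

The ratio can be estimated before the discriminant can be learned. Divide $1/\gamma$ orthogonal points of equal mass at random into two equal classes. If $n\gamma\to0$, almost all points are unseen and no classifier does asymptotically better than chance. Theorem 1 still gives consistency when $n\gamma\log n\to\infty$.

For the divergence, the usual benchmark is a quadratic functional in white noise, where the eigenbasis is known. The rate $n^{-1/2}$ is then attainable for $a\beta\ge1/2$ (Donoho and Nussbaum, 1990). Theorem 2 shows that this benchmark is not attainable in general when $\beta>1$. When $\beta(1-a)\ge1$ and $a\beta<1$, the exponent $\theta$ equals the usual exponent for learning the whole function $u$ in squared $L^2$ norm.

## 6 Conclusion

The regularization range available for estimating the Fisher ratio ends at $1/(n\log n)$, and the parametric range ends at $\log n/(16n)$. Both limits are common to all kernels satisfying (A1) and (A3). For the divergence, the exponent and the root-$n$ threshold are exact, but a factor $(\log n)^\theta$ remains between our bounds when $\theta<1/2$. The lower bounds use widely spread or high-dimensional distributions, so faster rates may hold on a fixed compact subset of $\mathbb R^d$.

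## 7 Proof of preliminary results

Constants $C$ may depend on $\rho,\epsilon,\kappa,a,\beta,R$. We treat $Z_1,\dots,Z_N$ as exactly i.i.d. This has an exponentially small effect on all risks, because the estimators are either in $[0,1]$ or bounded by $CN^2$. For complex variables, $\operatorname{Var}W=\mathbb E|W-\mathbb EW|^2$.

Let $\mathcal T$ be the integral operator of $\tilde k$ on $L^2(\mathbb Q)$. Let $\nu$ be the spectral measure of $Y$ with respect to $\mathcal T$, a probability on $[0,1]$. Expanding the matrix product gives $\mathbb E[\mathbf y^T\mathbf L^j\mathbf y\,|\,N]=\binom N{j+1}\int\lambda^jd\nu$. Since $\mathbb E\binom N{j+1}=m^{j+1}/(j+1)!$,
$$\mathbb EG(z)=\int\frac{1-e^{-zm\lambda}}{zm\lambda}\,d\nu(\lambda),\qquad\mathbb EH(t)=\int\Lambda(tm\lambda)\,d\nu(\lambda),\tag{5}$$
where $\Lambda(v)=J_1(2\sqrt v)/\sqrt v$ and $J_1$ is the Bessel function. Note that $|\Lambda|\le1$ on $[0,\infty)$.

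The mean residual of the recursion is $\bar r_j=\mathbb Er_j=(I-z\mathcal T)^jY$. The next lemma is the main step. Its proof uses the familiar expansion of least-squares iterates in products of random operators (see Bach and Moulines, 2013).

**Lemma 4.** *Let $\eta=2\operatorname{Re}(1/z)-1>0$ and $M_N=\sum_{j<N}\|\bar r_j\|_4^4$. Then*
$$\operatorname{Var}G(z)\le m^{-1}+(1+\eta^{-1})\,m^{-2}\,\mathbb EM_N.$$

*Proof.* Let $W=mG(z)$. Since $|1-z\lambda|\le1$ on $[0,1]$, the function $\mathbb E[W|N]=\sum_{j<N}\int(1-z\lambda)^jd\nu$ is 1-Lipschitz in $N$. Its variance is thus at most $m$. From now on we condition on $N$.

*Step 1: martingale increments.* Let $\mathcal F_i=\sigma(Z_1,\dots,Z_i)$. For $l>i$,
$$\mathbb E[Y_lr_{l-1}(Z_l)\,|\,\mathcal F_i]=\int\bar r_{l-1-i}\,r_i\,d\mathbb Q.$$
Insert $r_i=r_{i-1}-zr_{i-1}(Z_i)\tilde k(X_i,\cdot)$, and use $z\sum_{j<N-i}\mathcal T\bar r_j=Y-\bar r_{N-i}$. It follows that $\mathbb E[W|\mathcal F_i]$ equals $r_{i-1}(Z_i)\bar r_{N-i}(Z_i)$ plus an $\mathcal F_{i-1}$-measurable term. Hence
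$$W-\mathbb E[W|N]=\sum_{i\le N}\Big\{r_{i-1}(Z_i)\bar r_{N-i}(Z_i)-\int r_{i-1}\bar r_{N-i}\,d\mathbb Q\Big\}.\tag{6}$$
With $U_i(x)=\operatorname{Var}f_i(x)$, the conditional variance of $W$ is at most
$$\sum_{i\le N}\int\big(|\bar r_{i-1}|^2+U_{i-1}\big)\,|\bar r_{N-i}|^2\,d\mathbb Q.$$
By the Cauchy–Schwarz inequality, it suffices to prove
$$\sum_{i<N}\|U_i\|_2^2\le\eta^{-2}M_N.\tag{7}$$

*Step 2: an energy inequality.* On the complexification of $\tilde{\mathcal H}$, let $A_iv=v-zv(X_i)\tilde\Phi(X_i)$. Since $\tilde k(x,x)\le1$,
$$\|A_iv\|^2\le\|v\|^2-\eta|z|^2|v(X_i)|^2.$$
For $l\ge0$ put $\Gamma_l(x,x')=|z|^2\,\mathbb E|(A_l\cdots A_1\tilde\Phi(x'))(x)|^2$. Exchanging $x$ and $x'$ reverses the order of the i.i.d. factors, so $\Gamma_l$ is symmetric. Telescoping the energy inequality gives
$$\sum_{l\ge0}\int\Gamma_l(x,x')\,d\mathbb P(x)\le\eta^{-1}\quad\text{for all }x'.\tag{8}$$

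*Step 3: proof of (7).* Let $\Xi_j$ be $\bar r_{j-1}(Z_j)\tilde\Phi(X_j)$ minus its mean. The recursion gives
$$f_i-\mathbb Ef_i=z\sum_{j\le i}A_i\cdots A_{j+1}\Xi_j.$$
The $j$-th term is centered given $Z_{j+1},\dots,Z_i$, so the terms are orthogonal. Therefore
$$U_i(x)\le\sum_{j\le i}\int|\bar r_{j-1}(x',y')|^2\,\Gamma_{i-j}(x,x')\,d\mathbb Q(x',y').$$
By the Cauchy–Schwarz inequality, symmetry and (8), $U_i(x)^2$ is at most $\eta^{-1}$ times the same expression with $|\bar r_{j-1}|^4$ in place of $|\bar r_{j-1}|^2$. Integrating in $x$, summing over $i$ and using (8) again gives (7). ∎

**Lemma 5.** *Assume (A1) and (B). If $\operatorname{Re}(1/z)\ge(1+\epsilon)/2$, then $\|\bar r_j\|_4\le C|z|/\operatorname{Re}z$ for $j\le n$, and $\|\bar r_j\|_4\le C(1+j)$ for all $j$.*

*Proof.* The operator $I-z\mathcal T$ acts on $\tilde{\mathcal H}$ as $\mathbb EA_1$, which is a contraction. Also $|z|\le2$. Thus $\|\mathbb Ef_j\|_{\tilde{\mathcal H}}\le2j$, which gives the second claim.

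Put $\zeta=z/(1+\epsilon)$, $q_i=\zeta(I-\zeta\Sigma)^iw$ and $b_i=\mathbb Eq_i(X)$. On $[0,1]$ we have $|1-\zeta\lambda|^2\le1-\epsilon\lambda\operatorname{Re}\zeta$. For $j\le n$ and complex $|\alpha_i|\le1$, the function $h(\lambda)=\zeta\sum_{i<j}\alpha_i(1-\zeta\lambda)^i$ therefore satisfies
$$|h(\lambda)|\le\min\Big\{2n,\ \frac{2|z|}{\epsilon\lambda\operatorname{Re}z}\Big\},\qquad|h'(\lambda)|\le2n^2.$$
Applying (B) to its rescaled real and imaginary parts gives $\|\sum_{i<j}\alpha_iq_i\|_4\le C|z|/\operatorname{Re}z$. Suitable choices of the $\alpha_i$ yield this bound for both $\|\sum_{i<j}q_i\|_4$ and $\sum_{i<j}|b_i|$.

Let $v_j=Y-\sum_{i<j}(q_i-b_i)$. Then $\mathbb Ev_j=0$ and $\mathbb E[v_j\Phi(X)]=(I-\zeta\Sigma)^jw$, so $z\mathcal Tv_j=q_j$. Thus $(I-z\mathcal T)v_j=v_{j+1}-b_j$, and by induction
$$\bar r_j=v_j-\sum_{i<j}b_i(I-z\mathcal T)^{j-1-i}\,1.$$
Each function $(I-z\mathcal T)^l1$ is bounded by $\|1\|_{\tilde{\mathcal H}}\le\sqrt{1+1/\epsilon}$. The first claim follows. ∎

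**Proposition 6.** *Assume (A1) and (B). For real $z\in(0,1]$, $\operatorname{Var}G(z)\le C/n$. For every smooth compactly supported $\varphi$ on $\mathbb R$,*
$$\operatorname{Var}^{1/2}\Big(\int_0^\infty\varphi(t)H(t)\,dt\Big)\le Cn^{-1/2}\int_{\mathbb R}|\varphi'''(t)|\,e^{(1+\epsilon)t/2}\,dt.$$

*Proof.* Lemmas 4 and 5, together with $\mathbb E[N^5;N>n]\le C$, give
$$\operatorname{Var}G(z)\le Cn^{-1}(|z|/\operatorname{Re}z)^4\quad\text{for }\operatorname{Re}(1/z)\ge(1+\epsilon)/2.$$
This contains the first claim. Let $\hat\varphi(\zeta)=\int\varphi(t)e^{\zeta t}dt$. By Fourier inversion and (3),
$$\int_0^\infty\varphi H=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=(1+\epsilon)/2}\hat\varphi(\zeta)\,\zeta^{-1}G(1/\zeta)\,d\zeta.$$
On this line, $G(1/\zeta)$ has standard deviation at most $Cn^{-1/2}|\zeta|^2$, and $|\hat\varphi(\zeta)|\le|\zeta|^{-3}\int|\varphi'''|e^{(1+\epsilon)t/2}dt$. Minkowski's inequality concludes the proof. ∎

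## 8 Proof of Theorem 1

Write $\gamma=\gamma_n$ and $\xi_n=n\gamma\log n$, and take $\epsilon<1/6$.

### 8.1 Upper bound

Passing to subsequences, we may assume $\xi_n\to\xi\in[0,\infty]$. If $\xi=0$, the constant estimator $1/2$ suffices. Otherwise $n\gamma\ge n^{-1/6}$ for large $n$.

*Step 1: the intercept.* The variational formula for ridge regression with kernel $\tilde k$ reads
$$V:=\int\frac{g}{m\lambda+g}\,d\nu=\min_{f,b}\big\{\|Y-f-b\|_2^2+\gamma\|f\|_{\mathcal H}^2+\gamma b^2/\epsilon\big\}.$$
Hence $0\le V-(1-D_\gamma)\le\gamma b_\gamma^2/\epsilon$. The filter $\min(1,n\gamma)^2(\lambda+\gamma)^{-1}$ is admissible, so $b_\gamma^2\le C\min(1,n\gamma)^{-4}$. For $n^{-7/6}\le\gamma\le n^{-1/2}$ this gives $|V-(1-D_\gamma)|\le Cn^{-1/2}$. It remains to estimate $V$.

*Step 2: the case $\xi=\infty$.* By (5), $V=\int_0^\infty g^2ze^{-gz}\,\mathbb EG(z)\,dz$. Since $|\mathbb EH|\le1$, we have $|\mathbb EG_T(z)-\mathbb EG(z)|\le e^{-T/z}$. For $z>1$, Proposition 6 bounds the standard deviation of $G_T(z)$ by
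$$Cn^{-1/2}\int_{-1}^{T+1}e^{(1+\epsilon)t/2-t/z}dt\le Cn^{-1/2}\big(1+e^{(1+3\epsilon)T/2-T/z}\big)=C\big(n^{-1/2}+e^{-T/z}\big).$$
For $z\le1$ the bound is $Cn^{-1/2}$. Since $(1-\epsilon)gz+T/z\ge2\sqrt{(1-\epsilon)gT}$,
$$\int_0^\infty g^2ze^{-gz-T/z}dz\le\epsilon^{-2}e^{-2\sqrt{(1-\epsilon)gT}}.$$
Finally $(1-\epsilon)gT\ge(1-6\epsilon)\xi_n$. The risk of (4) is therefore at most
$$C\big(n^{-1/2}+e^{-2\sqrt{(1-6\epsilon)\xi_n}}\big).$$
As $\epsilon$ is arbitrary, this proves the upper bound in (ii), and in (i) when $\xi=\infty$.

*Step 3: the case $0<\xi<\infty$.* Fix $0<\sigma<2\sqrt\xi$ and put $T'=\sigma^2/(4g)$. For $\epsilon$ small and $n$ large, $1\le T'\le T$. Given $\varphi\in C_c^\infty(0,1)$, estimate $V$ by $\int_0^1\varphi(t)H(T't)\,dt$, projected onto $[0,1]$.

Before projection, the variance tends to zero by Proposition 6. Setting $m\lambda=gs^2$ in (5), the bias is at most
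$$\sup_{s\in\mathbb R}\Big|\int_0^1\varphi(t)\Lambda(t\sigma^2s^2/4)\,dt-\frac1{1+s^2}\Big|.\tag{9}$$
By Lemma 7, $\limsup\mathcal R_n\le e^{-\sigma}/2$. Let $\sigma\uparrow2\sqrt\xi$. ∎

### 8.2 Lower bound

The lower bound in (ii) is Lemma 10. For (i) we use two priors on discrete distributions, following the scheme of Wu and Yang (2019). In this subsection, set
$$n'=(1+\epsilon)n,\quad g=n'\gamma,\quad T=(1+\epsilon)\log n,\quad\sigma=2\sqrt{gT}=2(1+\epsilon)\sqrt{\xi_n},\quad K=\lceil n^{\epsilon/4}\rceil.$$
For large $n$, $g\le\log n$. For a law of a variable $\ell\ge0$, let $q_j=\mathbb E[e^{-\ell}\ell^j/j!]$.

*Step 1: two finitely supported laws.* Start from the laws of $\ell=gs^2$ under the measures $\tau_\pm$ of Lemma 8, and modify them in three ways.

1. Clip $\ell$ to $[gn^{-8},K/10]$. This alters $\ell$ with probability $O(n^{-4})$.
2. By Carathéodory's theorem, replace each law by one with at most $K+2$ atoms in that interval, preserving $q_0,\dots,q_{K-1}$ and the mean of $g/(\ell+g)$.
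3. Let $\mathcal L$ consist of all these atoms together with $1,\dots,K$. Mix each law, with weight $\epsilon$, with the uniform law on $\mathcal L$.

Call the results $\pi_\pm$. The means $V_\pm$ of $g/(\ell+g)$ satisfy
$$V_+-V_-\ge(1-\epsilon)e^{-\sigma-2\epsilon}-O(n^{-4}).$$
For $j<K$, Lemma 8 gives $|q_j^+-q_j^-|\le Cn^{-(1+\epsilon)/2}$, and the atom at $\max(j,1)$ gives $q_j^\pm\ge K^{-3/2}/C$. A Poisson tail bound gives $\sum_{j\ge K}|q_j^+-q_j^-|\le2e^{-K}$. Hence
$$\sum_{j\ge0}\Big(\sqrt{q_j^+}-\sqrt{q_j^-}\Big)^2\le CK^{5/2}n^{-1-\epsilon}+2e^{-K}=o(1/n).\tag{10}$$

*Step 2: the priors.* Take two disjoint sets of $J$ points, one for each class, with $J\ge n^3$ sufficiently large. Independently, each point of class $c$ receives intensity $\ell\in\mathcal L$ with probability $n'\rho_c\pi_\pm(\ell)/(J\ell)$, and intensity zero otherwise. Let $\mathbb P_c$ be proportional to these intensities.

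A Poisson count at such a point equals $j+1$ with probability $n'\rho_cq_j^\pm/\{J(j+1)\}$. By (10), the squared Hellinger distance between the two laws of all $2J$ counts is $o(1)+O(n^2/J)=o(1)$. The second term accounts for zero counts.

Let $S_{c,\ell}$ be the total intensity of the points of class $c$ with intensity $\ell$. It has mean $n'\rho_c\pi_\pm(\ell)$ and variance at most $K$ times that mean. Since $|\mathcal L|\le3K+4$, Markov's inequality shows that, with probability $1-O(1/K)$,
$$\sum_{c,\ell}\Big|\frac{S_{c,\ell}}{n'\rho_c}-\pi_\pm(\ell)\Big|\le\delta_n:=K^2/\sqrt n.$$
We work on this event. The mass under $\mathbb P$ of a point $x$ of intensity $\ell$ is then $p_x=(1+O(\delta_n))\ell/n'\le\bar p:=2K/n$.

*Step 3: the value of the ratio.* Suppose first that the Gram matrix of the points is the identity. In coordinates, $\Sigma=\operatorname{diag}(p)-pp^T$ and $w_x=p_xY_x$. Let $V_c=\sum_x\mathbb P_c(x)\gamma/(p_x+\gamma)$, so that $V_c=V_\pm+O(\delta_n)$. Minimizing (1) coordinate by coordinate,
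$$1-D_\gamma=\min_b\sum_x\frac{p_x\gamma}{p_x+\gamma}(Y_x-b)^2=\frac{V_1V_2}{\rho_1V_1+\rho_2V_2}.$$
This lies between $V_1$ and $V_2$. Hence $1-D_\gamma=V_\pm+O(\delta_n)$.

*Step 4: condition (B).* Let $w_\ell$ be the restriction of $w$ to the points of intensity $\ell$. We have $\|p\|^2\le\bar p$ and $\|w_\ell\|^2\le\bar p$. The two classes give these points equal probability up to $O(\delta_n)$, so $|p^Tw_\ell|\le C\delta_n\bar p$. Therefore
$$\|(\Sigma-\ell/n')w_\ell\|\le C\delta_n\bar p^{3/2}.$$
For admissible $h$, the spectral theorem shows that $e=h(\Sigma)w-\sum_\ell h(\ell/n')w_\ell$ satisfies
$$\|e\|_{\mathcal H}\le CKn^2\delta_n\bar p^{3/2}\le CK^{9/2},\qquad\|e\|_4^4\le\bar p\,\|e\|_{\mathcal H}^4\le CK^{19}/n\to0.$$
The function $\sum_\ell h(\ell/n')w_\ell$ is bounded pointwise by $(1+O(\delta_n))|Y|$. Thus $\|h(\Sigma)w\|_4^4\le\mathbb EY^4+o(1)\le\kappa-1+o(1)$.

For a general kernel, represent the features by the columns of the square root of the Gram matrix. There are finitely many intensity configurations, and the admissible filters form a compact subset of $C[0,1]$. By (A3) and continuity, the points can be chosen so that (B) and the conclusion of Step 3 still hold.

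Lemma 9 now gives
$$\mathcal R_n\ge\big(\tfrac12-o(1)\big)(1-\epsilon)\,e^{-2(1+\epsilon)\sqrt{\xi_n}-2\epsilon}-O\big(n^{(\epsilon-1)/2}\big).$$
Under the hypothesis of (i), the last term is negligible for small $\epsilon$. Letting $\epsilon\to0$ completes the proof. ∎

## 9 Proof of Theorems 2 and 3

### 9.1 The online estimator

By (C),
$$\|u-f_\gamma-b_\gamma\|_2^2+\gamma\|f_\gamma\|_{\mathcal H}^2=D_0-D_\gamma\le R\gamma^a.\tag{11}$$
Let $\nu_u$ be the spectral measure of $u$ for $\mathcal T$, so that $\nu=(1-D_0)\delta_0+\nu_u$. Since $|b_\gamma|\le\|f_\gamma\|_{\mathcal H}$, (11) implies that for all $\gamma>0$,
$$\int\frac\gamma{\lambda+\gamma}\,d\nu_u=\min_{f\in\tilde{\mathcal H}}\big\{\|u-f\|_2^2+\gamma\|f\|_{\tilde{\mathcal H}}^2\big\}\le C\gamma^a.$$

Let $z\in(0,1]$ and $d_j=(I-z\mathcal T)^ju=u-\mathbb Ef_j$, so that $\bar r_j=Y-u+d_j$. We use
$$(1-z\lambda)^j\le\frac1{1+zj\lambda},\qquad\frac{\{1-(1-z\lambda)^j\}^2}{\lambda}\le\frac{2zj}{1+zj\lambda}.$$
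Integration against $\nu_u$ gives $\|d_j\|_2^2\le\langle u,d_j\rangle\le C(1+zj)^{-a}$ and $\|\mathbb Ef_j\|_{\tilde{\mathcal H}}^2\le C(1+zj)^{1-a}$. As $u$ is bounded,
$$\|d_j\|_4^4\le\|d_j\|_\infty^2\|d_j\|_2^2\le C(1+zj)^{1-2a}.\tag{12}$$

Now $\hat D^{\rm on}(1)=m^{-1}\sum_iY_i^2-G(1)$. By (5) and $(1-e^{-v})/v\le2/(1+v)$, its bias is at most $Cn^{-a}$. By Lemma 4 and (12), its variance is at most $C(n^{-1}+n^{-2a})$. Its risk is thus at most $C(n^{-a}+n^{-1/2})$.

### 9.2 The plug-in statistic

Let $\beta>1$, $\gamma\le1$ and $v=f_\gamma+b_\gamma-u$. Using $(f_\gamma,b_\gamma)$ in the empirical version of (1),
$$\hat D_\gamma^{\rm pl}\ge\mathbb Q_n\psi+2\mathbb Q_n[(Y-u)v]-\mathbb Q_nv^2-\gamma\|f_\gamma\|_{\mathcal H}^2.$$
The first two terms have means $D_0$ and $0$, and variances $O(1/n)$. By (11),
$$\mathbb E(D_0-\hat D_\gamma^{\rm pl})_+\le R\gamma^a+Cn^{-1/2}.$$

For the other direction, let $\mathcal V(\mu)=\inf_{f,b}\{\int(y-f-b)^2d\mu+\gamma\|f\|_{\mathcal H}^2\}$. This is concave and nondecreasing in the finite measure $\mu$. Let $\mathbb Q^*=m^{-1}\sum_{i\le N}\delta_{Z_i}$ be built from the draws of Section 3.1. Its conditional mean given the data is at most $\mathbb Q_n$. Jensen's inequality gives $1-\mathbb E\hat D_\gamma^{\rm pl}\ge\mathbb E\mathcal V(\mathbb Q^*)$.

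We have $m\mathcal V(\mathbb Q^*)=\mathbf y^T(I-\mathbf S)\mathbf y$, where $0\preceq\mathbf S\preceq I$ is the ridge smoother matrix with intercept. For the i.i.d. sequence, the conditional mean of this form given the inputs is at least $\sum_i(1-\mathbf S_{ii})\operatorname{Var}(Y|X_i)$. Moreover,
$$\operatorname{Tr}\mathbf S\le1+\operatorname{Tr}\{\Sigma^*(\Sigma^*+\gamma I)^{-1}\},\qquad\Sigma^*=m^{-1}\sum_{i\le N}\{\Phi(X_i)-\mathbb E\Phi(X)\}^{\otimes2}.$$
Since $\mathbb E\Sigma^*=\Sigma$, concavity and (C) give $\mathbb E\operatorname{Tr}\mathbf S\le C\gamma^{-1/\beta}$. Thus $\mathbb E\hat D_\gamma^{\rm pl}\le D_0+C\gamma^{-1/\beta}/n$. Combining the two bounds,
$$\mathbb E|\hat D_\gamma^{\rm pl}-D_0|\le C\big(\gamma^a+\gamma^{-1/\beta}/n+n^{-1/2}\big).$$
The stated choice of $\gamma$ completes the upper bound of Theorem 2.

### 9.3 Lower bound

By Lemma 10, we may assume $\theta<1/2$. Take $\tau_\pm$ from Lemma 8 with $\sigma=1$ and $\epsilon=1/2$. For a small constant $c_0>0$, set
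$$T=8\log n,\quad g=\frac1{4T},\quad\Delta=c_0(n\log n)^{-\theta},\quad J=\Big\lceil\frac{2n\Delta}g\Big\rceil,\quad t=(n\log n)^{1-\theta/a}\le1.$$
By (A4), there are points $x_0,\dots,x_J$ such that
$$\tfrac t2\sum v_j^2\le\Big\|\sum v_j\Phi(x_j)\Big\|^2\le2t\sum v_j^2\quad\text{whenever }\sum v_j=0.\tag{13}$$
If $\theta=a$, then $t=1$ and (A3) suffices.

Draw $s_1,\dots,s_J$ independently from $\tau_\pm$. Class $c$ has intensity $2n_c$ at $x_0$. At $x_j$, $j\ge1$, class 1 has intensity $gs_j^2$ and class 2 has intensity $g$. Normalize these intensities to obtain $\mathbb P_1,\mathbb P_2$.

Apply Lemma 8 to counts below $n^2$, and Markov's inequality to the others. The two laws of all the Poisson counts are then at total variation distance $O(Jn^{-2})=o(1)$.

The law of large numbers applies to $s_j^2$ and $(1+s_j^2)^{-1}$, so the remaining estimates hold with probability tending to one. The total intensities are $2n_c(1+O(\Delta))$, and $x_0$ contributes $O(\Delta^2)$ to (2). Summing the other contributions gives
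$$D_0=\frac\Delta{\rho_1\rho_2}\Big\{\int\Big(\frac1{1+s^2}-2\rho_2+\rho_2^2(1+s^2)\Big)d\tau_\pm+o(1)\Big\}.$$
The measures $\tau_\pm$ have equal second moments, because their characteristic functions agree near zero. By Lemma 8, the two main terms differ by at least $e^{-2}\Delta$.

We check (C), with constants independent of $c_0$. By (13), $\operatorname{Tr}\Sigma\le\mathbb E\|\Phi(X)-\Phi(x_0)\|^2\le Ct\Delta$. Since $\Sigma$ has rank at most $J$,
$$p^\beta\lambda_p(\Sigma)\le Ct\Delta J^{\beta-1}\le Cc_0^\beta(n\log n)^{\beta-\theta(1+a\beta)/a}\le Cc_0^\beta.$$
By (13) and the Riesz representation theorem, some $f\in\mathcal H$ with $\|f\|_{\mathcal H}^2\le CJ/t$ agrees with $u$, up to a constant, on the points. Then $w=\Sigma f$, and Hölder's inequality yields
$$\langle w,\Sigma^{-1-a}w\rangle\le D_0^{1-a}(CJ/t)^a\le C\Delta(n\log n/t)^a=Cc_0.$$
Thus (C) holds for small $c_0$, and Lemma 9 proves the lower bound. ∎

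### 9.4 Proof of Theorem 3

We may assume $a<1$. Let $z=1/\log n$, $e=Y-u$ and $W=mG(z)$. Since $\psi=Y^2-e^2$,
$$m\hat D^{\rm on}(z)-\sum_{i\le N}\psi(Z_i)=\sum_{i\le N}e(Z_i)^2-W.$$
Given $N$, the right side has mean $-\sum_{j<N}\langle u,d_j\rangle=O(z^{-a}N^{1-a})$. By (6), (7) and (12), its conditional variance is at most
$$\sum_{i\le N}\|\bar r_{i-1}\bar r_{N-i}-e^2\|_2^2+\eta^{-1}M_N\le C\sum_{j<N}(1+zj)^{1/2-a}+CzN.$$
This has expectation $o(n)$. Hence $\hat D^{\rm on}(z)-m^{-1}\sum_{i\le N}\psi(Z_i)$ is $o(n^{-1/2})$ in $L^1$.

Now take conditional expectations given the data. By symmetry, the conditional mean of $m^{-1}\sum_{i\le N}\psi(Z_i)$ is $\mathbb Q_n\psi$, up to an exponentially small error. This proves the expansion. The normal limit follows since $\psi$ is bounded and $\mathbb Q\psi=D_0$. ∎

## Appendix A. Technical lemmas

Let $\Theta_\sigma(s)=e^{i\sigma s}(1+is)/(1-is)$. It has modulus one on $\mathbb R$, vanishes at $s=i$, and is bounded by $e^{-\sigma\operatorname{Im}s}$ in the upper half-plane. Fix a nonnegative characteristic function $\chi$ of a smooth even density supported in $[-1,1]$. It is a Schwartz function on $\mathbb R$, with $|\chi(s)|\le e^{|\operatorname{Im}s|}$ on $\mathbb C$ and $\chi\ge1$ on the imaginary axis.

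The first lemma rests on the classical best approximation of $1/(1+s^2)$ by entire functions of exponential type (see Achieser, 1956).

**Lemma 7.** *The infimum of (9) over $\varphi\in C_c^\infty(0,1)$ is at most $e^{-\sigma}/2$.*

*Proof.* For $0<\sigma'<\sigma$, let
$$F(s)=\int_0^{\sigma'}e^{-\omega}\cos(\omega s)\,d\omega+\tfrac12e^{-\sigma'}\cos(\sigma's).$$
Direct integration gives $(1+s^2)^{-1}-F(s)=\frac12e^{-\sigma'}\operatorname{Re}\Theta_{\sigma'}(s)$. So $F_\alpha(s)=F(s)\chi(\alpha s)$ approximates $(1+s^2)^{-1}$ uniformly within $\frac12e^{-\sigma'}+o(1)$ as $\alpha\to0$.

For $\alpha<\sigma-\sigma'$, $F_\alpha$ is even, entire of exponential type less than $\sigma$, and rapidly decreasing on $\mathbb R$. By the Paley–Wiener theorem, $v\mapsto F_\alpha(|v|)$ on $\mathbb R^4$ is the Fourier transform of an integrable radial function supported in the ball of radius $\sigma$. The average of $e^{i\omega\cdot v}$ over the sphere $|\omega|=\sigma\sqrt t$ in $\mathbb R^4$ is $\Lambda(t\sigma^2|v|^2/4)$. Hence
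$$F_\alpha(s)=\int_0^1\varphi(t)\Lambda(t\sigma^2s^2/4)\,dt\quad\text{for some }\varphi\in L^1(0,1).$$
Since $|\Lambda|\le1$, we may approximate $\varphi$ in $L^1$ by elements of $C_c^\infty(0,1)$. Let $\alpha\to0$, then $\sigma'\uparrow\sigma$. ∎

**Lemma 8.** *For $\sigma,\epsilon>0$ there are even probability measures $\tau_\pm$, with densities at most $C_\epsilon\chi(\epsilon s)$, whose characteristic functions agree on $[-\sigma,\sigma]$ and which satisfy*
$$\int\frac{d(\tau_+-\tau_-)}{1+s^2}\ge e^{-\sigma-2\epsilon}.$$
*If $\sigma=2\sqrt{gT}$ and $q_j^\pm$ is the mean of $e^{-\ell}\ell^j/j!$ for $\ell=gs^2$, $s\sim\tau_\pm$, then $|q_j^+-q_j^-|\le4e^{-T/2}$ for all $j$.*

*Proof.* Write $\Theta=\Theta_{\sigma+\epsilon}$, and consider the even functions
$$\frac{\chi(\epsilon s)}{\pi(1+s^2)}\Big\{1+2\sum_{j\ge1}(\pm e^{-\epsilon})^j\operatorname{Re}\Theta(s)^j\Big\}.$$
The factor in braces is a Poisson kernel, so it is positive and bounded in terms of $\epsilon$.

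For $|\omega|\le\sigma$ and $j\ge1$, the function $\cos(\omega s)\chi(\epsilon s)\Theta(s)^j/(1+s^2)$ is holomorphic and $O(|s|^{-2})$ in the upper half-plane. Its integral over $\mathbb R$ therefore vanishes. So the two functions have the same Fourier transform on $[-\sigma,\sigma]$. Their common mass is $\int\chi(\epsilon s)\{\pi(1+s^2)\}^{-1}ds\le1$, and dividing by it defines $\tau_\pm$.

The residue at $i$ gives
$$\int\frac{\chi(\epsilon s)\Theta(s)^j}{\pi(1+s^2)^2}\,ds=\tfrac14e^{-\sigma-\epsilon}\chi(i\epsilon)\,\mathbf 1_{\{j=1\}},$$
which proves the separation.

For the last claim, the Laguerre polynomials $L_j$ satisfy $|L_j(t)|\le e^{t/2}$ for $t\ge0$ (Szegő, 1975, (7.21.3)). They also satisfy
$$\frac{e^{-\ell}\ell^j}{j!}=\int_0^\infty e^{-t}L_j(t)J_0(2\sqrt{t\ell})\,dt,$$
since multiplying either side by $\zeta^j$ and summing gives $e^{-\ell(1-\zeta)}$. For $t\le T$, $J_0(2\sqrt{tg}\,s)$ is an average of $\cos(\omega s)$ over $|\omega|\le\sigma$, so it has the same mean under $\tau_+$ and $\tau_-$. As $|J_0|\le1$, we get $|q_j^+-q_j^-|\le2\int_T^\infty e^{-t/2}dt$. ∎

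The last two lemmas are forms of Le Cam's method.

**Lemma 9.** *Consider two priors on pairs of finitely supported intensity measures, and let $\mathbb P_1,\mathbb P_2$ be the normalized intensities. Suppose the two marginal laws of the corresponding Poisson counts are at total variation distance $o(1)$. Suppose also that, with probability $1-o(1)$ under each prior:*

- *class $c$ has total intensity at least $(1+\epsilon')n_c$, for a fixed $\epsilon'>0$;*
- *the pair belongs to the class under study;*
- *the target is within $e_n$ of a deterministic value $d_\pm$.*

*Then the minimax risk is at least $(\frac12-o(1))|d_+-d_-|-e_n$.*

*Proof.* Conditioning the priors on these events changes the total variation by $o(1)$. With probability $1-o(1)$, class $c$ has at least $n_c$ counted points. A random selection of $n_c$ of them is then an i.i.d. sample from $\mathbb P_c$. So the two marginal laws of the samples are at distance $o(1)$. Integrate $|\hat D-d_+|+|\hat D-d_-|\ge|d_+-d_-|$ against the minimum of these two laws. ∎

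**Lemma 10.** *Under (A1) and (A3), both $\mathcal R_n(\gamma)$, for $\gamma\le1$, and $\mathcal R_n^0$ are at least $cn^{-1/2}$.*

*Proof.* Choose $x,x'$ with $\lambda=\|\Phi(x)-\Phi(x')\|^2/4\ge1/4$. Let $\mathbb P$ be uniform on these points, and let $u=\pm\alpha$ with $\alpha\in[\sqrt\rho/4,\sqrt\rho/2]$. Both distributions give each point mass at least $1/4$.

We have $\|h(\Sigma)w\|_{\mathcal H}\le2\alpha\le1$ and $\langle w,\Sigma^{-1-a}w\rangle\le4\alpha^2\le1$, so (B) and (C) hold. Also $D_\gamma=\alpha^2\lambda/(\lambda+\gamma)$ for $\gamma\ge0$. Changing $\alpha$ by a small multiple of $n^{-1/2}$ changes the target by order $n^{-1/2}$, while the laws of the samples stay within total variation $1/2$. ∎
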